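# The Price of Random Order in Batch Learning with Log-Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fogel and Feder formulated batch learning with log-loss in two ways: the data features are either arbitrary and presented in random order, or drawn i.i.d. They showed that the second problem is no harder than the first. We ask how much easier it can be, and find two sharp constants. For every hypotheses class, the random-order regret with $N$ samples is within a constant factor of the i.i.d. regret with $\alpha N$ samples whenever $\alpha<0.6266\ldots$. Above this threshold the ratio can be exponential in $N$. With $m$ outcomes and equal sample sizes, the factor is $3.146\ldots$, up to an arbitrarily small slack and an additive $O(m/N)$ term. No smaller factor holds for all fixed alphabets. In particular, the factor $e$, which is correct for deterministic outcomes, fails for noisy ones.**

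## I. Introduction

A guarantee for a learner rests on some assumption that ties the test feature to the training features. The usual assumption is that they are all drawn independently from one distribution. A weaker one is that they form an arbitrary list, from which the test feature is picked at random. This paper determines how much regret the weaker assumption can cost under log-loss.

### A. Previous Results

Fogel and Feder [1] considered both assumptions in the stochastic setting, where the outcomes come from an unknown member of a given class. They identified the random-order min-max regret as a conditional capacity and showed that it bounds the i.i.d. regret. They remarked that the i.i.d. task should be easier, but did not quantify the difference.

For classification, the passage from random order to i.i.d. features is classical [2]. When the outcomes are deterministic there is also a simple converse: draw the features uniformly from the given list, and lose a factor of $e$, see [3]. For agnostic classification the converse was studied in [4], and was recently obtained for multiclass problems up to logarithmic factors [5]. For log-loss, [6] determines i.i.d. rates through empirical entropy, again up to logarithmic factors, and [7] studies a leave-one-out regret for individual outcomes. We know of no general converse for the problem of [1].

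The obstacle is that uniform draws from a list contain repetitions. An i.i.d. learner receives a fresh outcome at every repetition, and a learner that holds one outcome per list entry cannot simulate this.

### B. Main Contributions

We show that with 60% more samples, the random-order regret is within an absolute constant of the i.i.d. regret, for every class and every alphabet size. With 59% more samples it can be exponentially larger. We find the exact threshold between these two behaviors.

For a fixed alphabet no extra samples are needed, provided that the regret is large compared with $1/N$. The worst-case factor is then the root $\beta=3.146\ldots$ of $\beta-\log\beta=2$.

We borrow several tools. The diminishing returns of conditionally independent observations appear in [1], [8]. The use of Poisson sampling together with inequality (5) below comes from submodular maximization [9]. Martingales that move one coordinate at a time were studied in [10], and our examples are in the spirit of secret sharing [11].

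### C. Paper Outline

Section II defines the two regrets. Sections III and IV treat arbitrary and fixed alphabets, respectively, each with an upper bound and a matching example. Section V considers related formulations, Section VI compares the results with earlier ones, and Section VII lists open questions.

## II. Formal Problem Definition

### A. Random Order and i.i.d. Data Features

Let $\Theta$ be any class of conditional distributions $p_\theta(y|x)$ on a finite alphabet of $m\ge2$ outcomes. Given $\theta$ and the features, the outcomes are independent. Logarithms are natural. The regret of a learner $p_u$ on a feature sequence $x^N$ is

$$R(\theta,p_u,x^N)=E_\theta\log\frac{p_\theta(Y_N|x_N)}{p_u(Y_N|x^N,Y^{N-1})}.$$

We compare the worst cases of the two min-max regrets of [1]:

$$R^{\rm perm}_N=\sup_{\tilde x^N}\ \min_{p_u}\ \sup_\theta\ E_{x^N=perm(\tilde x^N)}\,R(\theta,p_u,x^N),\tag{1}$$

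$$R^{\rm iid}_N=\sup_{p}\ \min_{p_u}\ \sup_\theta\ E_{x^N\sim p^N}\,R(\theta,p_u,x^N).\tag{2}$$

The permutation in (1) is uniform. In (2) the learner knows $p$, which we take to be finitely supported. Allowing other $p$ affects none of our theorems, since it can only increase (2) and our examples have finitely many features.

The proof of [1, Theorem 3] gives $R^{\rm iid}_N\le R^{\rm perm}_N$. Also, $R^{\rm iid}_N$ is nonincreasing in $N$, because a learner may ignore an example.

### B. The Information in a Sample

Fix a list $\tilde x^N$ and a prior $w(\theta)$. For $\mathbf k\in\mathbb Z_{\ge0}^N$, let $f(\mathbf k)$ be the mutual information between $\theta$ and a sample with $k_i$ outcomes at $\tilde x_i$. Write $\mathbf e_i$ for the unit vectors, $\mathbf 1_S$ for the indicator of $S\subseteq[N]$, and $\mathbf 1=\mathbf 1_{[N]}$.

The increment $\Delta_if(\mathbf k)=f(\mathbf k+\mathbf e_i)-f(\mathbf k)$ equals $H(Y|\text{sample})-H(Y|\theta)$, where $Y$ is a fresh outcome at $\tilde x_i$. It therefore lies in $[0,\log m]$ and is nonincreasing in every coordinate of $\mathbf k$. Put

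$$r=\frac1N\sum_{i=1}^N\Delta_if(\mathbf 1-\mathbf e_i).\tag{3}$$

The redundancy-capacity theorem [1, Theorem 2] states that $R^{\rm perm}_N$ is the supremum of $r$ over $\tilde x^N$ and $w$. To bound $R^{\rm perm}_N$ from above it thus suffices to bound $r$.

Adding one outcome at a time gives

$$f(\mathbf 1)-f(\mathbf 1_S)\ge\sum_{i\notin S}\Delta_if(\mathbf 1-\mathbf e_i),\tag{4}$$

$$f(\mathbf 1)-f(\mathbf k)\le f(\mathbf k+\mathbf 1)-f(\mathbf k)\le\sum_{i=1}^N\Delta_if(\mathbf k).\tag{5}$$

Finally, draw $M$ indices i.i.d. from any distribution on $[N]$. Let $\mathbf K$ be the count vector of the first $M-1$ indices, and let $i^*$ be the last index. The min-max regret is at least the Bayes regret, so

$$R^{\rm iid}_M\ge E\,\Delta_{i^*}f(\mathbf K).\tag{6}$$

We write $\mathbf K_n$ for the count vector of $n$ uniform draws, and $\boldsymbol\Pi_t$ for a vector of $N$ independent Poisson$(t)$ variables. Given that its sum is $n$, the vector $\boldsymbol\Pi_t$ is distributed as $\mathbf K_n$.

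## III. Arbitrary Outcome Alphabets

Define

$$\phi(\alpha)=\alpha-(1-\alpha)\log\frac{2}{1-\alpha},\qquad 0\le\alpha\le1.$$

This function is increasing, with $\phi(1)=1$. Its root is $\alpha^*=0.6266\ldots$, and $1/\alpha^*=1.595\ldots$.

### A. Below the Threshold

**Theorem 1.** *For every $0<\alpha<\alpha^*$ there is a constant $C_\alpha$ such that, for every alphabet, every class and every $N$,*

$$R^{\rm perm}_N\le C_\alpha\,R^{\rm iid}_{\lceil\alpha N\rceil}.\tag{7}$$

*Proof.* By monotonicity we may assume that $\alpha>1/2$. Let $M=\lceil\alpha N\rceil$ and $n=M-1$. Since $M$ uniform draws are distinct with probability at least $N!/N^N\ge e^{-N}$, inequality (6) gives

$$R^{\rm iid}_M\ge e^{-N}r.\tag{8}$$

It is therefore enough to consider $N$ larger than a constant that depends on $\alpha$.

Let $h(\mathbf k)$ be the average of $(f(\mathbf 1)-f(\mathbf k))_+$ over all permutations of the coordinates of $\mathbf k$. This function is bounded, nonnegative, symmetric, nonincreasing, and convex in each coordinate separately. By (4), $h\ge dr$ at every 0–1 vector with $d$ zeros. The sequence $\bar h_l=Eh(\mathbf K_l)$ is nonincreasing, and by (5) and (6),

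$$\bar h_n\le NR^{\rm iid}_M.\tag{9}$$

We will turn a 0–1 vector into a Poisson vector by fair gambles. Since $h$ may be very large on vectors with sum below $n$, we stop before reaching them.

*The gambles.* Let $\varepsilon>0$ be small, depending only on $\alpha$. Put

$$\lambda=1-\varepsilon,\qquad \pi_k=e^{-\lambda}\frac{\lambda^k}{k!},\qquad \nu=\sum_{k\ge2}k\pi_k=\lambda(1-e^{-\lambda}).$$

Independently declare each coordinate *dropped*, *kept* or *active*, with probabilities $\varepsilon$, $\pi_1$ and $\nu$. Dropped coordinates start at 0 and the others start at 1. Then make two passes over the coordinates:

1. Replace each active coordinate by 0 or 2, with equal probabilities.
2. Replace each 2 by $k\ge2$ with probability $2\pi_k/\nu$, and by 0 with the remaining probability.

Each step changes at most one coordinate and preserves its conditional mean. Hence $h$ is a submartingale along the process. The final vector is distributed as $\boldsymbol\Pi_\lambda$.

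Stop as soon as the sum of the coordinates is at most $M$. Let $\mathbf V$ be the vector at that time, or the final vector if there is no stop.

Let $\mathcal T$ be the event that between $\varepsilon N/2$ and $2\varepsilon N$ coordinates are dropped and at least $(1/e-\varepsilon)N$ are kept. This event is decided before the gambles, and has probability at least $1/2$ for large $N$. On $\mathcal T$ the initial sum exceeds $M$. Optional stopping gives

$$\frac{\varepsilon Nr}{4}\le E[h(\mathbf V)1_{\mathcal T}].\tag{10}$$

We split the right-hand side into three parts.

*No stop.* Here $\mathbf V$ is the final Poisson vector and its sum exceeds $M$. This part is at most $\bar h_n$.

*A stop in the first pass.* The sum of $\mathbf V$ is exactly $M$. Suppose that $\mathbf V$ has $l$ twos and $j=M-2l$ ones. On $\mathcal T$ we have $j\ge(1/e-\varepsilon)N$.

If $d$ coordinates were dropped, this outcome requires exactly $l$ wins in the first $N-j-d$ gambles. Its conditional probability is thus at most

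$$\binom{N-j-d}{l}2^{-(N-j-d)}\le 2^{2\varepsilon N}\binom{N-j}{l}2^{-(N-j)}.$$

The probability that $\mathbf K_M$ has $l$ twos and $j$ ones is

$$\frac{N!}{l!\,j!\,(N-j-l)!}\cdot\frac{M!}{2^lN^M}.$$

The ratio of the former bound to the latter probability is

$$2^{2\varepsilon N}\,\frac{N^M}{M!}\binom Nj^{-1}2^{-N+(M+j)/2}=\exp\big\{N\big[\psi(j/N)+2\varepsilon\log2+o(1)\big]\big\},\tag{11}$$

uniformly in $j$. Here, with $H_b$ the binary entropy,

$$\psi(x)=\alpha\log\frac e\alpha-H_b(x)-\Big(1-\frac{\alpha+x}{2}\Big)\log2.$$

The function $\psi$ is convex, and $\psi(\alpha)=\phi(\alpha)<0$. The value $\psi(1/e)$ increases with $\alpha$, and is below $-0.08$ at $\alpha=0.63$. Thus $\psi$ is negative on $[1/e,\alpha]$.

For small $\varepsilon$, the ratio (11) therefore tends to zero uniformly over the relevant $j$. Since $h$ is symmetric and nonnegative, this part is at most $o(1)\bar h_M\le o(1)\bar h_n$.

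*A stop in the second pass.* A step lowers the sum by at most 2, so the sum of $\mathbf V$ is $n$ or $M$. On $\mathcal T$, the number of twos in $\mathbf V$ is at most $l_0=(M-(1/e-\varepsilon)N)/2$.

Consider the unstopped process at a fixed step of the second pass. Its coordinates are independent, and those already visited have law $(\pi_k)$. Each of the others equals 0 with probability at most $\pi_0$, equals 1 with probability $\pi_1$, and equals 2 with probability

$$\frac\nu2=\frac{e^\lambda-1}{\lambda}\,\pi_2\le(e-1)\pi_2.$$

So a vector with at most $l_0$ twos has at most $(e-1)^{l_0}$ times its probability under $\boldsymbol\Pi_\lambda$. Summing over the $N$ steps, this part is at most

$$N(e-1)^{l_0}\Pr\{{\rm Poisson}(\lambda N)\le M\}\ \bar h_n.$$

Apply the Chernoff bound to the Poisson tail. As $\varepsilon\to0$, the resulting exponential rate of the coefficient of $\bar h_n$ tends to

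$$\frac{\alpha-1/e}{2}\log(e-1)-(1-\alpha+\alpha\log\alpha).$$

This expression increases with $\alpha$, and is below $-0.007$ at $\alpha=0.63$. For small $\varepsilon$, this part too is $o(1)\bar h_n$.

For large $N$ the three parts sum to at most $2\bar h_n$. By (9) and (10), $r\le(8/\varepsilon)R^{\rm iid}_M$. □

### B. Above the Threshold

Both of our extremal classes are linear. The parameter $\theta$ ranges over a vector space over a finite field $\mathbb F_q$. The outcome at feature $i$ is $(J,\Lambda_{i,J}\theta)$, where $J$ is a fresh uniform index and the maps $\Lambda_{i,j}$ are linear.

For such a class, let the learner predict $J$ uniformly, and then predict uniformly over the affine space of values of $\Lambda_{i,J}\theta$ that are consistent with the training set. For every $\theta$, its regret is $\log q$ times the expected dimension of this space. It is the Bayes learner for the uniform prior, so it is also min-max optimal. It does not use $p$.

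**Theorem 2.** *For every $\alpha^*<\alpha\le1$ there is a sequence of classes, one for each $N$, with $R^{\rm perm}_N\ge\log2$ and*

$$R^{\rm perm}_N\ge e^{N\phi(\alpha)-o(N)}\,R^{\rm iid}_{\lceil\alpha N\rceil}.\tag{12}$$

*Proof.* Take a prime $q\ge N^2(2e)^N$, and let the feature set be $[N]$. Let $\theta$ range over the multilinear polynomials in $v_1,\dots,v_N$ over $\mathbb F_q$. The outcome at feature $i$ consists of a uniform $J\in\mathbb F_q$ and the restriction of $\theta$ to $v_i=J$.

Suppose that each feature in a set $S$ was observed once, and no other feature was observed. Two polynomials agree on these observations exactly when their difference is divisible by $\prod_{i\in S}(v_i-J_i)$. The consistent polynomials therefore form an affine space of dimension $2^{N-|S|}$. For the list $(1,\dots,N)$, the test outcome lowers this dimension from 2 to 1. Hence $R^{\rm perm}_N\ge\log q$.

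Now draw $n=\lceil\alpha N\rceil-1$ training features from any $p$. Two restrictions of the same variable to different values determine $\theta$. The regret thus vanishes unless the training features are distinct or two of the $J$'s coincide.

The first event is most likely under the uniform $p$, by Maclaurin's inequality. The second has probability at most $N^2/q$. Consequently,

$$\frac{R^{\rm iid}_{n+1}}{\log q}\le2^{N-n}\frac{N!}{(N-n)!\,N^n}+\frac{2^NN^2}{q}\le e^{-N\phi(\alpha)+o(N)}+e^{-N}.$$

Since $\phi(\alpha)\le1$, this proves (12). □

At $\alpha=1$, Theorem 2 and (8) show that the largest possible ratio is $e^{N-o(N)}$.

## IV. A Fixed Outcome Alphabet

The alphabet in Theorem 2 grows rapidly with $N$. With a fixed alphabet, many repetitions of one feature carry little information, so nature can waste samples by placing mass on that feature. This allows a comparison at equal sample sizes.

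Let $\beta=3.146\ldots$ be the root larger than 1 of $\beta-\log\beta=2$, and let $\kappa=1/\beta$.

### A. The Upper Bound

**Theorem 3.** *For every $\delta>0$ there is a constant $C_\delta$ such that, for every class with $m$ outcomes and every $N$,*

$$R^{\rm perm}_N\le(\beta+\delta)\,R^{\rm iid}_N+C_\delta\frac mN.\tag{13}$$

*In particular, every class with $NR^{\rm perm}_N\to\infty$ satisfies $\limsup_N R^{\rm perm}_N/R^{\rm iid}_N\le\beta$.*

*Proof.* Define

$$g(t)=Ef(\boldsymbol\Pi_t),\qquad G(t)=\frac1N\sum_{j=1}^NEf(\boldsymbol\Pi_t+N\mathbf e_j).$$

Then $g\le G$. The derivative $g'(t)=\sum_iE\Delta_if(\boldsymbol\Pi_t)$ is nonincreasing and at most $N\log m$, and $G'$ has the analogous form.

*Comparison with the list.* Any concave function $\varphi$ on $\mathbb Z_{\ge0}$ satisfies $\varphi(k)\le\varphi(0)+k(\varphi(1)-\varphi(0))$. So replacing the coordinates of $\boldsymbol\Pi_\kappa$, one at a time, by independent Bernoulli$(\kappa)$ variables cannot decrease $Ef$.

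By (4), it follows that $g(\kappa)\le f(\mathbf 1)-(1-\kappa)Nr$. By (5), $f(\mathbf 1)\le G(1)+G'(1)$. Together these give

$$(1-\kappa)Nr\le G(1)+G'(1)-g(\kappa).\tag{14}$$

*Wasting samples.* Fix $0<\eta<1$, $0<t\le1$ and $j\in[N]$. Let each index be uniform with probability $(1-\eta)t$, and equal to $j$ otherwise. Put

$$\gamma_n=\frac1N\sum_iE\Delta_if(\mathbf K_n+N\mathbf e_j).$$

This is a nonincreasing sequence in $[0,\log m]$. By (6),

$$R^{\rm iid}_N\ge(1-\eta)t\,E\gamma_B,\qquad B\sim{\rm Binomial}(N-1,(1-\eta)t).$$

Let $Z$ be an independent Poisson$(Nt)$ variable. The difference $Z-B$ has mean at least $\eta Nt$ and variance at most $2Nt$. Chebyshev's inequality then gives

$$E\gamma_Z\le E\gamma_B+\Pr\{Z<B\}\log m\le E\gamma_B+\frac{2\log m}{\eta^2Nt}.$$

Since $G'(t)$ is the average over $j$ of $NE\gamma_Z$, we obtain

$$G'(t)\le\frac At,\qquad\text{where } A=\frac{NR^{\rm iid}_N}{1-\eta}+\frac{2\log m}{\eta^2}.\tag{15}$$

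*The information in the wasted samples.* Let $P$ be a random distribution on $m$ letters, and let $W_1,\dots,W_N$ be i.i.d. from $P$. We claim that

$$I(P;W^N)\le\frac m2\log\Big(1+\frac{N\,I(P;W_1)}m\Big)+4m.\tag{16}$$

Let $U_y=\lceil\sqrt{NP_y}\rceil$ and $Q_y=U_y^2/N\ge P_y$, and let $\hat Q$ be $Q$ normalized to sum to one. Then

$$D(P\|\hat Q)\le\sum_y\Big(P_y\log\frac{P_y}{Q_y}-P_y+Q_y\Big)\le2\sum_y\big(\sqrt{Q_y}-\sqrt{P_y}\big)^2\le\frac{2m}N.$$

The middle step uses $2x^2\log x-x^2+1\le2(1-x)^2$ on $[0,1]$. As $\hat Q$ is a function of $U$, we get $I(P;W^N)\le H(U)+2m$.

The squared Hellinger distance is at most the divergence, so

$$\sum_y{\rm Var}(U_y)\le2m+2N\sum_yE\big(\sqrt{P_y}-\sqrt{EP_y}\big)^2\le2m+2N\,I(P;W_1).$$

An integer variable of variance $v$ has entropy at most $\frac12\log\big(2\pi e(v+\frac1{12})\big)$, see [12]. Summing over $y$ and applying Jensen's inequality proves (16).

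Apply (16) to $P=p_\theta(\cdot|\tilde x_j)$, conditionally on the Poisson sample. Averaging over that sample and over $j$, again with Jensen's inequality, yields

$$G(t)-g(t)\le\frac m2\log\Big(1+\frac{g'(t)}m\Big)+4m.\tag{17}$$

*Bounding $g'(\kappa)$.* Let $t_k=\frac\kappa2(1+2^{-k})$ and $x_k=g'(t_k)/m$ for $k\ge0$. Concavity of $g$, followed by (15) and (17), gives

$$
\begin{aligned}
\kappa2^{-k-2}mx_k&\le g(t_k)-g(t_{k+1})\\
&\le[G(t_k)-G(t_{k+1})]+[G(t_{k+1})-g(t_{k+1})]\\
&\le A+\frac m2\log(1+x_{k+1})+4m.
\end{aligned}
$$

The quantity $s=\sup_k4^{-k}x_k$ is finite. Substituting $x_{k+1}\le4^{k+1}s$ and using $2^{-k}(k+1)\log2\le1$, we find

$$s\le\frac4\kappa\Big(\frac Am+5+\frac12\log(1+s)\Big).$$

Hence $g'(\kappa)/m=x_0\le s\le C(1+A/m)$ for an absolute constant $C$.

*Conclusion.* Combining (14), (15) and (17),

$$(1-\kappa)Nr\le A(1+\log\beta)+\frac m2\log\big(1+C(1+A/m)\big)+4m.$$

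The definition of $\beta$ gives $(1+\log\beta)/(1-\kappa)=\beta$. Since the logarithm is sublinear, $Nr\le(\beta+\eta)A+C'_\eta m$, where $C'_\eta$ depends only on $\eta$. Taking $\eta$ small proves (13). □

### B. The Constant Is Optimal

**Theorem 4.** *For every $\delta>0$ there is an $m$ such that, for all large $N$, some class with $m$ outcomes has $R^{\rm perm}_N\ge\log2$ and*

$$R^{\rm perm}_N\ge(\beta-\delta)\,R^{\rm iid}_N.\tag{18}$$

*Consequently, $\beta$ cannot be replaced by a smaller number in Theorem 3.*

The idea is to hide part of each outcome behind a mask that belongs to its feature. Repetitions allow the learner to cancel the mask. We superpose layers that become decodable at different sampling rates, in proportions that equalize nature's options.

*Proof.* We first choose the proportions. Let $\tau$ be a random variable on $[\kappa,1]$ with

$$\Pr\{\tau>t\}=\sigma(t)=\frac\kappa t\Big(\log t+\frac1t-1\Big).$$

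The function $\sigma$ decreases from $\sigma(\kappa)=1$ to $\sigma(1)=0$, and has a bounded derivative. Let $\mu(t)=(1-t)e^t\in[0,1]$. For $a\in[\kappa,1]$,

$$E[\mu(\tau)1\{\tau\le a\}]=e^a\big(\kappa/a-\sigma(a)\big).$$

Indeed, both sides vanish at $a=\kappa$, and their derivatives agree because $(a\sigma(a))'=\kappa/a-\kappa/a^2$. Writing $\bar a=\min(a,1)$, it follows that for all $a\ge0$,

$$a\Pr\{\tau>a\}+\bar ae^{-\bar a}\,E[\mu(\tau)1\{\tau\le a\}]=\min(a,\kappa).\tag{19}$$

Fix a small $\eta>0$. Choose $\tau_1,\dots,\tau_T\in[\kappa,1]$ so that every $\mu(\tau_b)$ is rational, and their empirical distribution function is uniformly within $\eta$ of that of $\tau$. Let $d$ be a common denominator of the $\mu(\tau_b)$. Choose an integer $L\ge2/\eta$ and a prime $q$ with $q^\eta\ge4^L$.

*The class.* The feature set is $[N]$, and $\theta$ consists of separate parameters for $T$ layers. The layer with $\mu=\mu(\tau_b)$ has a message and $N$ masks,

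$$u\in\mathbb F_q^k,\quad k=(1-\mu)dN+\lceil\eta N\rceil,\qquad z_1,\dots,z_N\in\mathbb F_q^{\mu d}.$$

It also has fixed linear maps $c_{i,j}:\mathbb F_q^k\to\mathbb F_q^d$ for $(i,j)\in[N]\times[L]$. The outcome at feature $i$ consists of one uniform $J\in[L]$ and, for each layer, the vector

$$c_{i,J}(u)+(z_i,0)\in\mathbb F_q^d.$$

The alphabet size $m=Lq^{dT}$ does not depend on $N$.

Let $S$ be the set of observed pairs $(i,j)$, and let $S'$ be the set of observed features. For each $i\in S'$, take the unmasked coordinates of one of its vectors, together with the differences between its other vectors and this one. In each layer this reveals

$$\ell(S)=d|S|-\mu d|S'|$$

linear forms in $u$.

If the maps $c_{i,j}$ are chosen uniformly at random, these forms are independent and uniform. They fail to determine $u$ with probability at most $q^{k-\ell(S)}$, and they are linearly dependent with probability at most $q^{\ell(S)-k}$. There are $2^{LN}$ sets $S$, and $2^{LN}q^{-\eta N}<1$. We may therefore fix the maps of each layer so that, for every $S$:

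- if $\ell(S)\le k-\eta N$, the forms are linearly independent;
- if $\ell(S)\ge k+\eta N$, the forms determine $u$.

*Random order.* For the list $(1,\dots,N)$ we have $\ell(S)=(1-\mu)dN\le k-\eta N$. Under the uniform prior, the unmasked coordinates are independent and uniform. The masks make the remaining coordinates independent and uniform as well. Thus

$$R^{\rm perm}_N\ge Td\log q.\tag{20}$$

*I.i.d. features.* Draw $n=N-1$ training features from any $p$. All $o(1)$ terms below are uniform in $p$. Put

$$a_i=L\big(1-(1-p_i/L)^n\big),\qquad y_i=(1-p_i)^n,$$

and let $a$ and $y$ be their averages over $i$. Then $E|S|=aN$ and $E|S'|=(1-y)N$.

We have $e^{-x}-1/l\le(1-x/l)^l\le e^{-x}$ for integers $l\ge1$ and $0\le x\le l$. Therefore

$$y_i\ge e^{-np_i}-\frac1n\ge\Big(1-\frac{a_i}L\Big)^L-\frac1n\ge e^{-a_i}-\frac1L-\frac1n.$$

By Jensen's inequality, $y\ge e^{-a}-\eta$ for large $N$.

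The probability of drawing a new pair is nonincreasing with time, so

$$\Pr\{\text{the test pair is new}\}\le E|S|/n=a+o(1).\tag{21}$$

Since $p_i\le\frac1n\log(1/y_i)$, concavity gives

$$\Pr\{\text{the test feature is new}\}=\sum_ip_iy_i\le\frac Nn\,y\log\frac1y\le\bar ae^{-\bar a}+\omega(\eta)+o(1).\tag{22}$$

Here $\omega$ is the modulus of continuity of $y\log(1/y)$ on $[0,1]$. We used that the maximum of this function over $[e^{-a},1]$ is $\bar ae^{-\bar a}$.

We next show that layer $b$ is decoded when $a\ge\tau_b+20\eta$. The function $a\mapsto a+\mu e^{-a}$ equals 1 at $\tau_b$, and from there on its derivative is at least $\tau_b>0.3$. Hence $a+\mu e^{-a}\ge1+6\eta$, and so $a+\mu y\ge1+5\eta$.

Changing one example changes $|S|$ and $|S'|$ by at most 1. By the bounded differences inequality, both are within $\eta N$ of their means with probability $1-o(1)$. In that case

$$\frac{\ell(S)}{dN}\ge a-\mu(1-y)-2\eta\ge1-\mu+3\eta\ge\frac{k+\eta N}{dN},$$

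so $u$ is determined. The masks of all observed features are then determined too.

Now use the learner of Section III-B. A layer contributes dimension at most $d$, and contributes nothing if the test pair was seen before. If its message is determined, it contributes at most $\mu d$, and nothing if the test feature was seen before. By (21) and (22), the regret divided by $Td\log q$ is at most

$$\frac1T\sum_{b=1}^T\Big[a\,1\{\tau_b>a-20\eta\}+\bar ae^{-\bar a}\mu(\tau_b)1\{\tau_b\le a\}\Big]+\omega(\eta)+o(1).$$

The summand has uniformly bounded variation in $\tau_b$, and $\tau$ has a bounded density. The average is therefore at most the left-hand side of (19) plus $O(\eta)$. We conclude that

$$R^{\rm iid}_N\le\big(\kappa+O(\eta)+\omega(\eta)+o(1)\big)\,Td\log q.$$

Together with (20), this proves (18) for small $\eta$.

In these examples $m/N\to0$ while $R^{\rm perm}_N\ge\log2$. The additive term in (13) thus cannot compensate for a smaller leading constant. □

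## V. Alternative Formulations

### A. Unknown or Exchangeable Feature Distributions

In (2) the learner knows $p$. One may instead require a single learner for all $p$, or for all exchangeable distributions of $x^N$.

The random-order learner can be applied to the observed list of training and test features. As noted in [1], its guarantee then holds under every exchangeable distribution. Both alternative regrets therefore lie between $R^{\rm iid}_N$ and $R^{\rm perm}_N$, and Theorems 1 and 3 bound them as well.

In particular, Theorem 3 limits the worst-case value of unlabeled data. For any fixed class whose regret is large compared with $1/N$, exact knowledge of $p$ asymptotically saves a factor of at most $\beta$.

The learners in Theorems 2 and 4 do not use $p$. Both constants therefore remain sharp when random order is compared with i.i.d. features from an unknown distribution.

### B. A Purely Multiplicative Comparison

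The additive term in (13) cannot be omitted, even for binary outcomes. Let $x,\theta\in\{1,2\}$. Let the outcome be a fair bit if $x=\theta$, and 0 otherwise.

Take a balanced list and the uniform prior. With probability of order $2^{-N/2}$ all training outcomes are 0, and the posterior odds are then bounded above and below. Hence $R^{\rm perm}_N\ge c\,2^{-N/2}$ for some $c>0$.

Now suppose that the two features occur $n_1$ and $n_2$ times in training, and put $k=|n_1-n_2|$. The Bayes learner for the uniform prior has regret at most

$$2^{-n_\theta}\log\big(1+2^{n_\theta-n_{3-\theta}}\big)\le(k+1)2^{-(N-1+k)/2}.$$

Under any $p$, each value $k\le N/2$ has probability $O(N^{-1/2})$. Summing over $k$ gives $R^{\rm iid}_N=O(2^{-N/2}/\sqrt N)$. The ratio of the two regrets thus grows at least as $\sqrt N$.

## VI. Comparison to Previous Results

### A. Deterministic Outcomes

If every $p_\theta(\cdot|x)$ is a point mass, repetitions carry no information. A uniformly drawn test index is new with probability $(1-1/N)^{N-1}\ge1/e$, so (6) gives $R^{\rm perm}_N\le eR^{\rm iid}_N$. This is the argument used for classification in [3]. The class of all binary labelings of $N$ points attains the factor $e$ asymptotically.

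Theorems 3 and 4 show that noise raises this constant from $e$ to $\beta$. By Theorem 2, no constant holds at equal sample sizes when the alphabet is unrestricted.

### B. Bounds Through Complexity Measures

One can compare two learning problems by bounding each with a dimension or an entropy, as in [5], [6]. Such a comparison inherits the logarithmic gaps of those bounds. These gaps matter here, since the rate obtained in [1] for VC classes is only $\log N/N$. Theorems 1 and 3 compare the min-max values directly. They need no complexity assumption and no bound on likelihood ratios, and they lose no logarithmic factor.

### C. Sampling With and Without Replacement

Hoeffding's comparison for convex functions of sums [13] suggests that sampling without replacement should be the more informative scheme. For independent Bernoulli and Poisson counts this is true, and we used it in (14). For a fixed sample size it is false, as the polynomial class of Theorem 2 shows. The stopping rule in Theorem 1 handles this failure, and $\alpha^*$ measures its exact cost in samples.

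## VII. Conclusions and Future Research Directions

We determined how much easier batch learning with log-loss can become when randomly ordered features are replaced by i.i.d. ones. Over all alphabets, the critical ratio of sample sizes is $1/\alpha^*=1.595\ldots$. Over fixed alphabets and at equal sample sizes, the critical ratio of regrets is $\beta=3.146\ldots$.

Several questions remain. The alphabet in Theorem 4 grows as $\delta\to0$, so for binary outcomes we only know that the best constant in (13) lies between $e$ and $\beta$. We have not determined the best $C_\alpha$ in Theorem 1. Finally, $\beta$ bounds the value of knowing the feature distribution, but the sharp constant for that comparison may be smaller.
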